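# Width-Free and Nearly Optimal Bounds for the Worst-Class Certified Error of Smoothed Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A smoothed classifier can be certifiably robust on average and still fail on one class. Jin et al. (2025a) bounded this worst-class error for ReLU networks, with a complexity term that grows polynomially in the width and the number of classes, and cubically in the depth. We prove that $\tilde O\big(\rho^2\sum_l s_ls_{l+1}\big)$ examples per class suffice, where $s_l$ is the stable rank of layer $l$ and $1/\rho$ is the spectrally normalized margin. Our bound is independent of the width, linear in the depth and logarithmic in the number of classes. It extends to every noise level and certified radius. For ordinary ReLU networks, it lowers the factor $\rho^4$ in the recent bound of Shamir (2026) to $\rho^2$. We also prove a nearly matching lower bound, which shows that the exponents of depth, stable rank and margin are all optimal.

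## 1 Introduction

Randomized smoothing (Lecuyer et al., 2019; Cohen et al., 2019) classifies an input by a vote over noisy copies of it, and certifies a radius within which the winner cannot change. A certificate concerns one input. It does not say how often unseen inputs of a given class will be certified, and robust accuracy is known to differ widely between classes (Xu et al., 2021).

Jin et al. (2025a) approached this question through a PAC-Bayesian bound on the spectral norm of the confusion matrix. Their bound inherits the width and depth factors of Neyshabur et al. (2018). It concerns radius zero only, and its proof needs the noise to be small compared with the margin. For networks without smoothing, Shamir (2026) recently removed the width and obtained linear dependence on depth, at the price of a fourth power of the inverse margin.

In this work, we show that ReLU networks need not pay this price. The table lists sufficient sample sizes, up to logarithms, for $n$ layers of width $h$ and stable rank $s$. Here $d_y$ is the number of classes, and $\mu\le\sqrt{d_y}$ is a norm-conversion constant.

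| Result | Sample size |
|---|---|
| Jin et al. (2025a), per class | $\mu^2d_y\,n^3hs\,\rho^2$ |
| Neyshabur et al. (2018) | $n^3hs\,\rho^2$ |
| Golowich et al. (2018) | $n\,s^n\rho^2$ |
| Hsu et al. (2021) | $\mathrm{poly}(n)\,s^2\rho^4$ |
| Shamir (2026) | $n\,s^2\rho^4$ |
| **Thm. 3.1, per class** | $n\,s^2\rho^2$ |

Our contributions are the following.

- We prove a width-free bound on the certified error of every class, with a fast rate when the training error is small (Thm. 3.1). The same construction improves the Rademacher complexity bound for unsmoothed ReLU networks (Cor. 3.4).
- We construct networks showing that $ns^2\rho^2$ is necessary, up to an arbitrarily small power of $s$ (Thm. 4.1).

## 2 Preliminaries

Let $\mathcal X_B$ be the Euclidean ball of radius $B$ in $\mathbb R^d$, and let $\mathcal Y=\{1,\dots,d_y\}$ with $d_y\ge2$. The training set $\mathcal S$ is drawn i.i.d. from a distribution $\mathcal D$ on $\mathcal X_B\times\mathcal Y$. Its smallest class has $m_{\min}\ge1$ examples. We write $|\cdot|$ for the Euclidean norm and $\Psi$ for the standard Gaussian CDF.

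The base network is $f(x)=W_n\phi(W_{n-1}\cdots\phi(W_1x))$, where $n\ge2$, $\phi$ is the ReLU, and the $W_l$ are nonzero matrices of arbitrary widths. Put
$$L=\prod_{l=1}^n\|W_l\|_2,\qquad s_l=\frac{\|W_l\|_F^2}{\|W_l\|_2^2},\qquad \Xi=\sum_{l=1}^{n-1}s_ls_{l+1}.$$
The inverse normalized margin in the table is $\rho=BL/\gamma$.

**Randomized smoothing.** For $g:\mathbb R^d\to\mathbb R^{d_y}$, let $M^g_c(z)=g(z)[c]-\max_{c'\ne c}g(z)[c']$. With $v\sim\mathcal N(0,\sigma^2I)$, the smoothed classifier is $\tilde f(x)=\arg\max_c\mathbb P_v(M_c^f(x+v)>0)$.

For a margin $\theta\ge0$ and a radius $r\ge0$, we say that $g$ **$(\theta,r)$-certifies** $(x,y)$ if, for some $a\in\mathbb R$,
$$\mathbb P_v\big(M^g_y(x+v)>\theta\big)\ge\Psi\Big(a+\frac r\sigma\Big),\qquad \max_{c\ne y}\mathbb P_v\big(M^g_c(x+v)\ge-\theta\big)\le\Psi\Big(a-\frac r\sigma\Big).\tag{1}$$
Decreasing $\theta$ or $r$ preserves (1). For $g=f$ and $\theta=0$, it is the certificate of Cohen et al. (2019), and it implies $\tilde f(x+e)=y$ whenever $|e|<r$.

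We use two errors for each class $j$:

- $\mathrm{err}_j(r)$ is the probability, given $y=j$, that $f$ does not $(0,r')$-certify $(x,y)$ for any $r'>r$. It bounds the adversarial error of $\tilde f$ at radius $r$. In particular, $\mathbb P(\tilde f(x)\ne j\mid y=j)\le\mathrm{err}_j(0)$.
- $\widehat{\mathrm{err}}_j(\gamma,r)$ is the fraction of class-$j$ training examples that $f$ does not $(\gamma,r)$-certify.

**The earlier bound.** Jin et al. (2025a) give a training example $(x,y)$ the score $\mathbb P_v(M^f_y(x+v)>\gamma)$ for its own label and the score $\mathbb P_v(M^f_c(x+v)>-\gamma)$ for each $c\ne y$. Their confusion matrix $\mathcal C_{\mathcal S,\gamma}$ has zero diagonal. Its entry $(i,j)$ is the fraction of class-$j$ examples whose highest-scoring label is $i$. Their Theorem 3.1 reads
$$\max_j\mathbb P(\tilde f(x)\ne j\mid y=j)\le\mu\|\mathcal C_{\mathcal S,\gamma}\|_2+O\left(\sqrt{\frac{\mu^2d_y\,[\Phi+\ln(nm_{\min}/\delta)]}{(m_{\min}-8d_y)\gamma^2}}\right),\tag{2}$$
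where $\Phi=B^2n^2h\ln(nh)L^2\sum_ls_l$. They denote the spectral norm by $\lambda_{\max}$. The constant $\mu$ satisfies $\|\mathcal C\|_1\le\mu\|\mathcal C\|_2$ for confusion matrices, where $\|\cdot\|_1$ is the largest column sum.

Although $\sigma$ does not appear in (2), the proof passes through their Lemma 3.2. The hypothesis of that lemma implies the small-noise condition
$$\mathbb P_v\big(\|f(x+v)-f(x)\|_\infty<\gamma/8\big)\ge\tfrac12\quad\text{for every }x\in\mathcal X_B.\tag{H}$$

We use two classical results.

**Theorem 2.1** (Seeger, 2002; McAllester, 2003). *Fix a $\{0,1\}$-valued loss and a prior $P$. With probability at least $1-\delta$ over $m$ i.i.d. examples, the expected loss $\ell_Q$ and empirical loss $\hat\ell_Q$ of every posterior $Q$ satisfy*
$$\ell_Q\le\hat\ell_Q+\sqrt{2\hat\ell_Q\Delta'}+2\Delta',\qquad\Delta'=\frac{D_{\rm KL}(Q\|P)+\ln((m+1)/\delta)}m.$$

**Theorem 2.2** (Gaussian isoperimetry; Borell, 1975). *If $A$ is a Borel set with $\mathbb P(v\in A)\ge\Psi(b)$, then the enlargement $A+\{e:|e|\le t\}$ has probability at least $\Psi(b+t/\sigma)$.*

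## 3 Worst-class certified error bound for smoothed classifiers

The analyses behind (2) use a posterior that adds Gaussian noise to every weight. Our posterior lives on a different family of small random networks. We then show that certificates pass in both directions between $f$ and these networks.

**Theorem 3.1.** *There is a universal constant $C$ with the following property. Fix $n\ge2$, $\sigma>0$, $r\ge0$ and $\delta\in(0,1)$. Let*
$$\Lambda=\ln(d_ym_{\min})+\frac{r^2}{\sigma^2},\qquad B_\sigma^2=B^2+\sigma^2(d+\Lambda),$$
$$\Delta=\frac C{m_{\min}}\left[\frac{B_\sigma^2L^2\,\Xi}{\gamma^2}\,\Lambda\ln^2(nm_{\min})+\ln\frac{d_ym_{\min}}\delta\right].$$

*(a) With probability at least $1-\delta$, for all $n$-layer ReLU networks, all $\gamma>0$ and all classes $j$,*
$$\mathrm{err}_j(r)\le\widehat{\mathrm{err}}_j(\gamma,r)+\sqrt{\widehat{\mathrm{err}}_j(\gamma,r)\,\Delta}+\Delta.\tag{3}$$

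*(b) For $r=0$, the same statement holds with $B$ in place of $B_\sigma$ for all pairs $(f,\gamma)$ satisfying (H).*

By Lem. 3.3(i) below, $\max_j\widehat{\mathrm{err}}_j(\gamma,0)\le\|\mathcal C_{\mathcal S,\gamma}\|_1$. Part (b) therefore gives
$$\max_j\mathbb P(\tilde f(x)\ne j\mid y=j)\le\|\mathcal C_{\mathcal S,\gamma}\|_1+\tilde O\left(\sqrt{\frac{B^2L^2\Xi/\gamma^2+\ln(2/\delta)}{m_{\min}}}\right).$$
The empirical term is at most the one in (2). In the second term, the factor $\mu^2d_y$ has disappeared, and
$$B^2L^2\Xi\le\frac{\max_ls_l}{h}\cdot\frac{\Phi}{n^2\ln(nh)},\qquad \max_l s_l\le h.$$
The only cost is the logarithmic factors in $\Delta$. When the training error vanishes, (3) decays as $1/m_{\min}$ up to logarithms.

Part (a) also covers positive radii and needs no condition on the noise. Its radius $B_\sigma$ reflects the norm of a noisy input.

### 3.1 Proof for Theorem 3.1

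The main step is the construction of the posterior.

**Lemma 3.2.** *Fix $n\ge2$, $\varepsilon\in(0,1]$, and the input and output dimensions. There is a prior $P$ over descriptions of functions $g$ with the following property. Suppose $\|W_l\|_2\le1$ and $\|W_l\|_F^2\le s_l$, where $s_l\ge1$. Then some posterior $Q$ satisfies*
$$\mathbb E_{g\sim Q}\big(g(z)[c]-f(z)[c]\big)^2\le\varepsilon^2|z|^2\quad\text{for all }z,c,$$
$$D_{\rm KL}(Q\|P)=O\Big(\varepsilon^{-2}\ln^2\frac{2n}\varepsilon\sum_{l<n}s_ls_{l+1}\Big).$$

**Sketch of proof.** We keep $O(s_{l+1}/\varepsilon^2)$ sampled neurons of layer $l$. As in Shamir (2026), we treat the large singular directions separately and charge the sampling variance to the squared norm lost in the layer. These losses telescope.

Describing the retained weights accurately would cost order $\varepsilon^{-4}$ in total. Instead, we describe each neuron coarsely, at an average cost of $\tilde O(s_l)$. The resulting variance averages out over neurons. The bias caused by the ReLU does not, so we remove it with rare, heavily weighted corrections at finer precisions. App. A gives the full proof. ∎

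The next lemma transfers certificates.

**Lemma 3.3.** *Let $x\in\mathcal X_B$ and $\gamma>0$.*

*(i) If (1) holds, its first probability is at least $1/d_y$ and its second is at most $1/2$. Moreover, $\widehat{\mathrm{err}}_j(\gamma,0)$ is at most the $j$-th column sum of $\mathcal C_{\mathcal S,\gamma}$.*

*(ii) If $f$ $(\gamma,r)$-certifies $(x,y)$, then it $(3\gamma/4,\ r+\gamma/(8L))$-certifies $(x,y)$.*

*(iii) Let $0<\tau\le1$ and $0\le2e\le\theta$. Suppose that $g$ $(\theta,r+\sigma\tau)$-certifies $(x,y)$ and*
$$\mathbb P_v\big(\|g(x+v)-g'(x+v)\|_\infty>e\big)\le\tau\,\Psi'\big(\sqrt{2\ln d_y}+2r/\sigma+2\big).$$
*Then $g'$ $(\theta-2e,r)$-certifies $(x,y)$.*

*(iv) Assume (H). If $f$ $(\gamma,0)$-certifies $(x,y)$, then $M^f_y(x)\ge3\gamma/4$. If $M^f_y(x)>\gamma/4$, then $f$ $(0,r')$-certifies $(x,y)$ for some $r'>0$.*

**Sketch of proof.** Isoperimetry converts a margin between logits into a gap between vote probabilities. This gap absorbs the rare noise vectors on which two functions disagree. App. B gives the full proof. ∎

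**Proof of Theorem 3.1(a).** Condition on the training labels. The examples within each class are then i.i.d. Write $m=m_{\min}$.

*Parameters.* Set
$$\tau=\frac1{24\sqrt m},\qquad\beta=\tau\Psi'\Big(\sqrt{2\ln d_y}+\frac{2r}\sigma+3\Big),\qquad\bar B=B+\sigma\Big(\sqrt d+\sqrt{2\ln(2/\beta)}\Big).$$
Let $T$ be the least odd integer with $d_ye^{-T/8}\le\beta/(2m)$. These quantities do not depend on $f$ or $\gamma$, and they satisfy $T=O(\Lambda)$ and $\bar B=O(B_\sigma)$. Gaussian concentration gives $\mathbb P_v(|x+v|>\bar B)\le\beta/2$.

If $L\bar B>\gamma\sqrt m$, then $\Delta\ge1$ for large $C$. If $\gamma>3L\bar B$, then $M_y^f(z)\le2L|z|$ gives $\mathbb P_v(M^f_y(x+v)>\gamma)\le\beta<1/d_y$, so the empirical error is $1$ by Lem. 3.3(i). In both cases (3) is trivial.

Otherwise, choose $\varepsilon\in\{2^{-1},2^{-2},\dots\}$ such that
$$\theta:=32\varepsilon L\bar B\in(\gamma/3,\,2\gamma/3].$$
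Then $1/\varepsilon\le96L\bar B/\gamma\le96\sqrt m$. Since $\sigma\le\bar B$, we also have $\gamma/(8L)\ge3\sigma\tau$.

*Posterior.* Apply Lem. 3.2 to the matrices $W_l/\|W_l\|_2$, which compute $f/L$. Let $g$ be the coordinatewise median of $T$ independent draws from $Q$. The divergence between the product measures is
$$D_{\rm KL}(Q^T\|P^T)=O\big(B_\sigma^2L^2\Xi\,\Lambda\ln^2(nm)/\gamma^2\big).\tag{4}$$

For $|z|\le\bar B$, Chebyshev's inequality shows that one draw errs by more than $2\varepsilon\bar B$ in a given coordinate with probability at most $1/4$. By Hoeffding's inequality, $\|Lg(z)-f(z)\|_\infty>\theta/16$ then has probability at most $d_ye^{-T/8}\le\beta/(2m)$. Fubini's theorem and Markov's inequality give, for each $x\in\mathcal X_B$,
$$\mathbb P_v\big(\|Lg(x+v)-f(x+v)\|_\infty>\theta/16\big)\le\beta\tag{5}$$
with probability at least $1-1/m$ over $g$.

*Loss.* Give $g$ loss $0$ at $(x,y)$ if it $(32\varepsilon\bar B,\ r+2\sigma\tau)$-certifies $(x,y)$, and loss $1$ otherwise. This loss and the prior depend on $(f,\gamma)$ only through $\varepsilon$. Suppose (5) holds at $x$.

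- If $f$ $(\gamma,r)$-certifies $(x,y)$, it $(3\gamma/4,r+3\sigma\tau)$-certifies it by Lem. 3.3(ii). Since $3\gamma/4-\theta/8\ge\theta$, Lem. 3.3(iii) shows that $Lg$ $(\theta,r+2\sigma\tau)$-certifies it. So the loss is $0$.
- If the loss is $0$, Lem. 3.3(iii) shows that $f$ $(7\theta/8,r+\sigma\tau)$-certifies $(x,y)$.

Within class $j$, the posterior's empirical and expected losses therefore satisfy
$$\hat\ell\le\widehat{\mathrm{err}}_j(\gamma,r)+1/m,\qquad\mathrm{err}_j(r)\le\ell+1/m.\tag{6}$$

Apply Thm. 2.1 to each class and each dyadic $\varepsilon$, with failure probability $\delta\varepsilon/d_y$. These probabilities sum to $\delta$. Each class has at least $m$ examples, and $\Delta'$ decreases with the sample size. Substituting (4) and (6) proves (3).

**Proof of Theorem 3.1(b).** Take $\bar B=B$ and the least odd $T$ with $d_ye^{-T/8}\le1/m$. The two extreme cases remain trivial, the second now by Lem. 3.3(iv). Choose $\varepsilon$, $\theta$ and $g$ as before, and use the loss $\mathbb 1[M_y^g(x)<32\varepsilon B]$.

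For each $x$, with probability at least $1-1/m$ we have $|LM^g_y(x)-M^f_y(x)|\le\theta/8$. On this event, $M^f_y(x)\ge3\gamma/4$ implies loss $0$, and loss $0$ implies $M_y^f(x)\ge7\theta/8>\gamma/4$. Lem. 3.3(iv) gives (6), and the proof concludes as in (a). ∎

Lem. 3.2 also has a consequence that does not involve smoothing. It is proved in App. C.

**Corollary 3.4.** *Consider scalar-output ReLU networks on the unit ball, of any widths, with $\|W_l\|_2\le1$ and $\|W_l\|_F^2\le s_l$, where $s_l\ge1$. Their Rademacher complexity on any $m$ points is at most $\varepsilon\in(0,1]$ once*
$$m\ge C\,\varepsilon^{-2}\ln^2\frac2\varepsilon\,\ln^2\frac{2n}\varepsilon\,\sum_{l<n}s_ls_{l+1}.$$

For this class, Theorem 1 of Shamir (2026) requires order $\varepsilon^{-4}\sum_ls_ls_{l+1}$ examples, times a cubed logarithm.

## 4 Tightness of the bound

Since the width can be replaced by a stable rank, one might hope to delete it from $\Phi$ altogether. The next theorem rules this out.

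**Theorem 4.1.** *Fix integers $k\ge1$ and $t\ge2$. There are constants $c,C>0$ such that the following holds for infinitely many $s$ and all $4\le n\le s^t$. There exist $d,B,\gamma,\sigma$ and a balanced two-class distribution such that, for every training set of size at most $c\,ns^{k+1}$, some $n$-layer ReLU network satisfies (H) and*
$$\max_ls_l\le Cs,\qquad\frac{B^2L^2}{\gamma^2}\le s^{k-1+7/t},\qquad\mathcal C_{\mathcal S,\gamma}=0,\qquad\max_j\mathbb P(\tilde f(x)\ne j\mid y=j)\ge\frac12.$$

**Sketch of proof.** Each of $n-3$ layers stores about $s^k$ Reed–Muller codewords of length $s$, without increasing the product of spectral norms. An input selects one codeword and one position. Two further hidden layers recover that position by averaging local parity checks over the whole codeword, which keeps the margin large. App. D gives the full proof. ∎

These networks have $B^2L^2\Xi/\gamma^2=O(ns^{k+1+7/t})$. So Thm. 3.1(b) is tight up to logarithms and a factor $s^{7/t}$, where $t$ is arbitrary.

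More explicitly, suppose that $\tilde O\big(n^{a_1}(\max_ls_l)^{a_2}\rho^{a_3}\big)$ examples suffice for a uniform bound of this kind, with fixed nonnegative exponents. Then:

- Taking $k=1$, $n=s^t$ and $t\to\infty$ gives $a_1\ge1$.
- Taking $k=1$, $n=4$ and $t\to\infty$ gives $a_2\ge2$.
- Taking $n=4$ and $k\to\infty$ gives $a_3\ge2$.

Thm. 3.1(b) attains all three exponents.

## 5 Related work

Jin et al. (2025a) combine the confusion-matrix bound of Morvant et al. (2012) with the perturbation analysis of Neyshabur et al. (2018). Jin et al. (2025b) study binary majority votes smoothed over both weights and inputs, again at small noise. Yi et al. (2026) refine the perturbation analysis with anisotropic Gaussian posteriors.

Among norm-based bounds, Bartlett et al. (2017) use sums of row norms. Such a sum is at least $\|W\|_F^2/\|W\|_2$, so with zero reference matrices their complexity factor is at least $(\sum_ls_l^{2/3})^3\ge\Xi$. Golowich et al. (2018) and Sellke (2023) avoid the width by using the product of all Frobenius norms. Hsu et al. (2021) sample neurons and obtain a stable-rank bound at rate $m^{-1/4}$.

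The closest work is Shamir (2026). The sum $\sum_ls_ls_{l+1}$, the separation of large singular directions, and the potential argument that charges variance to lost norm all appear there. That result covers all coordinatewise Lipschitz activations vanishing at zero, whereas ours is for the ReLU.

Our gain comes from making the sampled neurons carry only a residual, and from describing them by coarse, nearly unbiased estimators. The debiasing is the randomized multilevel method of Rhee and Glynn (2015). Unbiased random descriptions of networks and median amplification were used by Daniely and Granot (2019), who later developed a related chaining device for two-layer networks (2024).

Our lower bound uses classical local decoding of Reed–Muller codes (see Yekhanin, 2012) and the nonexpansive residual blocks of Meunier et al. (2022).

## 6 Conclusion

For smoothed ReLU networks, worst-class generalization is controlled by the normalized margin and by products of adjacent stable ranks. We have determined the optimal exponents of depth, stable rank and margin. Our lower bound uses small noise, so it leaves open whether the terms $\sigma^2d$ and $r^2/\sigma^2$ in Thm. 3.1(a) are needed. The bounds retain the product of spectral norms, and we do not claim that they are numerically small for networks used in practice.

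## A Proof for Lemma 3.2

Put $\kappa=\varepsilon/20$. Let $J$ be the least integer for which $\omega=2^{-J}$ satisfies $(n+1)\omega^2\le\kappa^2/2$. Then $1\le J=O(\ln(2n/\varepsilon))$.

### A.1 A nearly unbiased unit

Let $G(a,b)=\phi(a)-b$. This function is positively homogeneous and $1$-Lipschitz in each argument.

A unit receives a vector $\xi=(\alpha,t)$ whose first block has dimension $K_0\ge0$. Write
$$S=\mathrm{diag}(\omega I_{K_0},I),\qquad q=|S\xi|^2=\omega^2|\alpha|^2+|t|^2.$$

Fix a noise scale $\eta>0$ and a matrix $A$ with two rows. A *level-$j$ copy* of $A$ is $A+2^{-j}\eta\,\Gamma S$, where $\Gamma$ has independent standard Gaussian entries. All copies are independent.

Draw a level-$0$ copy $A^0$. Independently, select $j\in\{1,\dots,J\}$ with probability $4^{-j}$, or select nothing with the remaining probability. If $j$ is selected, draw copies $A^+$ and $A^-$ of levels $j$ and $j-1$. The unit computes
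$$\psi(\xi)=G(A^0\xi)+4^j\big(G(A^+\xi)-G(A^-\xi)\big),$$
where the second term is omitted if nothing was selected. The description of the unit consists of the selection and the drawn matrices. Its prior uses the same selection probabilities, but draws level-$j$ matrices as $2^{-j}\eta\Gamma$.

We claim that
$$|\mathbb E\psi(\xi)-G(A\xi)|\le2\omega\eta\sqrt q,\qquad\mathbb E\big(\psi(\xi)-G(A\xi)\big)^2\le64J\eta^2q,\tag{7}$$
$$D_{\rm KL}(\text{unit}\,\|\,\text{prior})\le2J\|A\|_F^2/\eta^2+3K_0J.\tag{8}$$

Replacing $A$ by a level-$j$ copy changes $G(A\xi)$ by at most $2\cdot2^{-j}\eta\sqrt q$ in $L^2$. The expectation of $\psi$ telescopes to the expectation for a level-$J$ copy, which gives the first bound in (7).

The correction term has second moment at most
$$\sum_{j=1}^J4^{-j}\,16^j\big(6\cdot2^{-j}\eta\sqrt q\big)^2=36J\eta^2q.$$
Since $(2+6\sqrt J)^2\le64J$, the second bound follows.

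By the formula for the divergence between Gaussians, a level-$j$ copy costs at most $4^j\|A\|_F^2/(2\eta^2)+2K_0J\ln2$. The expected number of copies is at most $5/3$. The total cost is thus at most
$$\Big(1+\frac{5J}4\Big)\frac{\|A\|_F^2}{2\eta^2}+\frac{10}3K_0J\ln2,$$
which gives (8).

### A.2 The random network

Let $u_1=W_1z$ and $u_{l+1}=W_{l+1}\phi(u_l)$, so that $f(z)=u_n$. We construct states $\xi_l=(\alpha_l,t_l)$ and matrices $H_l$ with $\|H_l\|_F^2\le2s_l$. The vector $\hat u_l=H_l\xi_l$ will approximate $u_l$. Initially $\alpha_1$ is empty, $t_1=z$ and $H_1=W_1$.

For the step from $l$ to $l+1$, abbreviate $W=W_{l+1}$, $s=s_{l+1}$ and $H=H_l$. Let $V=[v_1,\dots,v_K]$ contain the right singular vectors of $W$ whose squared singular values exceed $1/2$. Then $K\le2s$. Put $\Pi=VV^\top$ and define the residual
$$R(u)=\phi(u)-\Pi u=(I-\Pi)\phi(u)+\Pi\phi(-u).$$
The last two summands are orthogonal. Also
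$$|(I-\Pi)\phi(u)|^2\le2\big(|\phi(u)|^2-|W\phi(u)|^2\big),\qquad|\phi(-u)|^2=|u|^2-|\phi(u)|^2.$$
Hence
$$W\phi(u)=WV(V^\top u)+WR(u),\qquad|R(u)|^2\le2\big(|u|^2-|W\phi(u)|^2\big).\tag{9}$$

Set $N=\lceil s/\kappa^2\rceil$ and $\eta^2=1/(512JN)$. Note that $K/N\le2\kappa^2\le1$. Draw indices $k_1,\dots,k_N$ independently with probabilities $p_k=|We_k|^2/\|W\|_F^2$.

The new state consists of the outputs of $K+N$ units applied to $\xi_l$. The units have noise scale $\eta$ and are independent given the indices.

- For $i\le K$, the unit producing $\alpha_{l+1}[i]$ has rows $0$ and $-v_i^\top H$. Its target $G(A\xi_l)$ is $v_i^\top\hat u_l$.
- For $i\le N$, the unit producing $t_{l+1}[i]$ has rows $e_{k_i}^\top H/\sqrt{Np_{k_i}}$ and $e_{k_i}^\top\Pi H/\sqrt{Np_{k_i}}$. Its target is $R(\hat u_l)[k_i]/\sqrt{Np_{k_i}}$.

Define
$$H_{l+1}=\Big[\,WV,\ \frac{We_{k_1}}{\sqrt{Np_{k_1}}},\ \dots,\ \frac{We_{k_N}}{\sqrt{Np_{k_N}}}\Big].$$
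Each sampled column has squared norm $\|W\|_F^2/N\le\kappa^2$, and $\|H_{l+1}\|_F^2\le2s$.

The output is $g(z)=(H_n+\kappa\Gamma)\xi_n$, with a fresh Gaussian matrix $\Gamma$. The description of $g$ consists of the layer sizes, the unit descriptions and this output matrix. It determines $g$, and its law $Q$ does not depend on $z$.

### A.3 The divergence

For each layer, the prior $P$ chooses $K\ge0$ and $N\ge1$ with probability $2^{-K-N-1}$. It then draws the units from their priors and the output matrix as $\kappa\Gamma$.

Given all sampled indices, the matrices $H_l$ are fixed and the units are independent. By convexity, $D_{\rm KL}(Q\|P)$ is at most the expected sum of the individual costs.

In step $l$, averaging over the indices gives
$$\mathbb E\sum_{\text{units}}\|A\|_F^2\le\mathbb E\big(\|V^\top H\|_F^2+\|H\|_F^2+\|\Pi H\|_F^2\big)\le6s_l.$$
Also $K_0\le2s_l$. By (8), the step costs at most
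$$12Js_l/\eta^2+6Js_l(K+N)+(K+N+1)\ln2=O(J^2s_ls_{l+1}/\kappa^2).$$
The output matrix costs at most $s_n/\kappa^2$. Summing gives the claimed divergence.

### A.4 The approximation error

Fix $z$ and condition on everything drawn before step $l$. Write $\hat u=\hat u_l$ and $q=\omega^2|\alpha_l|^2+|t_l|^2$, and use primes for layer $l+1$. Let
$$D=|\hat u|^2-|W\phi(\hat u)|^2\ge0.$$

By (7), each unit has mean squared error at most $q/(8N)$ and squared bias at most $\omega^2q/(128N)$. Together with (9), this gives
$$\mathbb E|t'|^2\le4D+\frac q4,\qquad\mathbb E|\alpha'|^2\le2|\hat u|^2+\frac q4,\qquad\mathbb Eq'\le4D+\frac q2+2\omega^2|\hat u|^2.\tag{10}$$

Let $b\in\mathbb R^K$ collect the biases of the first $K$ units. Let $\tilde b_k$ be the bias of a sampled unit whose index is $k$. Columns of $W$ with $p_k=0$ vanish, so (9) gives
$$\mathbb E\hat u'-W\phi(\hat u)=WVb+W\sum_{k:\,p_k>0}\sqrt{Np_k}\,\tilde b_ke_k.$$
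This vector has norm at most $\omega\sqrt q$.

The vector $\hat u'$ is a sum of $K+N$ independent terms. Therefore
$$\mathbb E|\hat u'-\mathbb E\hat u'|^2\le\frac{Kq}{8N}+\kappa^2\mathbb E|t'|^2\le\kappa^2(4D+q/2).$$
Now use $|a+b|^2\le(1+\frac1n)|a|^2+(n+1)|b|^2$ and the choice of $\omega$. For every fixed vector $w$,
$$\mathbb E|\hat u'-w|^2\le\big(1+\tfrac1n\big)|W\phi(\hat u)-w|^2+\kappa^2(4D+q).\tag{11}$$

Define the potential
$$Z_l=|\hat u_l|^2+\frac{\omega^2|\alpha_l|^2+|t_l|^2}8+\frac{|\hat u_l-u_l|^2}{32\kappa^2}.$$
Apply (11) with $w=0$ and with $w=u_{l+1}$, and combine with (10). Since $u\mapsto W\phi(u)$ is $1$-Lipschitz and $\kappa^2\le1/32$,
$$\mathbb EZ_{l+1}\le\Big(1+\frac1n+\frac{\omega^2}4\Big)|\hat u|^2+\frac q8+\Big(1+\frac1n\Big)\frac{|\hat u-u_l|^2}{32\kappa^2}-\frac D4\le\Big(1+\frac2n\Big)Z_l.$$

As $Z_1\le9|z|^2/8$, we obtain $\mathbb EZ_l\le9|z|^2$ unconditionally for all $l\le n$. Hence $\mathbb E|\hat u_n-u_n|^2\le288\kappa^2|z|^2$. By (10),
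$$\mathbb E|\xi_n|^2\le8\,\mathbb EZ_n+2\,\mathbb EZ_{n-1}\le90|z|^2.$$
The output noise is centered and independent of $\xi_n$, so
$$\mathbb E\big(g(z)[c]-f(z)[c]\big)^2\le378\kappa^2|z|^2\le\varepsilon^2|z|^2.\qquad∎$$

## B Proof for Lemma 3.3

Margins are evaluated at $x+v$ unless another argument is shown. Each $M^f_c$ is $2L$-Lipschitz.

**(i)** Let $p=\mathbb P(M_y^g>\theta)$ and $p_c=\mathbb P(M_c^g\ge-\theta)$ for $c\ne y$. The first event is disjoint from each of the others, because $M^g_c\le-M^g_y$. Together the events cover the space, because the strongest competitor $c$ has $M^g_c\ge\min(0,-M^g_y)$. So $p\ge\max_cp_c$, which follows from (1), implies $p\ge1/d_y$ and $\max_cp_c\le1/2$.

By positive homogeneity, each ray from the origin meets the level set $\{z:M_c^f(z)=-\gamma\}$ at most once. This set is therefore null. If a training example does not contribute to $\mathcal C_{\mathcal S,\gamma}$, it thus has $p\ge\max_cp_c$ for $g=f$ and $\theta=\gamma$. Then (1) holds with $r=0$ and $\Psi(a)=\min(p,1/2)$.

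**(ii)** Enlarging $\{M_y^f>\gamma\}$ by $\gamma/(8L)$ gives a subset of $\{M^f_y>3\gamma/4\}$. Enlarging $\{M^f_c<-\gamma\}$ by the same amount gives a subset of $\{M^f_c<-3\gamma/4\}$. The original sets have probabilities at least $\Psi(a+r/\sigma)$ and $\Psi(-a+r/\sigma)$. Apply Thm. 2.2 to both.

**(iii)** Put $u=r/\sigma+\tau$. We have $p\ge\Psi(a+u)$ and $p_c\le\Psi(a-u)$. By (i) and $\Psi(-\sqrt{2\ln d_y})\le1/d_y$, both inequalities survive if we move $a$ to the nearest point of $[-u-\sqrt{2\ln d_y},\,u]$.

On $[a-u,a+u]$, the density is then at least $\Psi'(\sqrt{2\ln d_y}+2r/\sigma+2)$. Write $\beta$ for the assumed bound on the probability of disagreement. It follows that
$$p-\beta\ge\Psi(a+u-\tau),\qquad p_c+\beta\le\Psi(a-u+\tau).$$
Outside the disagreement event, the margins of $g$ and $g'$ differ by at most $2e$. This proves the claim.

**(iv)** By (H), the set $\{v:M_c^f(x+v)>M^f_c(x)-\gamma/4\}$ has probability at least $1/2$. Enlarging it slightly and applying Thm. 2.2 gives
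$$\mathbb P(M_c^f>b)>1/2\quad\text{for every }b<M^f_c(x)-\gamma/4.$$

If $M^f_y(x)<3\gamma/4$, the strongest competitor has $M^f_c(x)>-3\gamma/4$. Taking $b=-\gamma$ then excludes a $(\gamma,0)$-certificate, by (i).

If $M^f_y(x)>\gamma/4$, take $c=y$ and $b=0$. By the disjointness shown in (i), condition (1) holds with $\theta=a=0$ and a positive radius. ∎

## C Proof for Corollary 3.4

Fix points $z_1,\dots,z_m$ in the unit ball, and let $e_1,\dots,e_m$ be independent uniform signs. Put $\Xi=\sum_{l<n}s_ls_{l+1}$ and $I=\lceil\log_2(2/\varepsilon)\rceil$.

For a network $f$, let $g_0=0$. Draw $g_1,\dots,g_I$ independently, with $g_i$ given by Lem. 3.2 at accuracy $2^{-i}$. The differences $h_i=g_i-g_{i-1}$ satisfy
$$\Big|f(z_a)-\sum_{i\le I}\mathbb Eh_i(z_a)\Big|\le\varepsilon/2,\qquad\mathbb Eh_i(z_a)^2\le9\cdot4^{-i}.$$
The pair $(g_i,g_{i-1})$ has divergence at most $K_i=O(4^i\,\Xi\ln^2(2n/\varepsilon))$ from a product prior $P_i$ that does not depend on $f$.

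For $\lambda>0$, let $X=\lambda\sum_ae_ah_i(z_a)-\frac{\lambda^2}2\sum_ah_i(z_a)^2$. The Donsker–Varadhan inequality bounds the posterior mean of $X$ by $K_i+\ln\mathbb E_{P_i}e^X$. The logarithm does not depend on $f$. Its expectation over the signs is at most $0$, by Jensen's inequality and $\cosh u\le e^{u^2/2}$. For the best $\lambda$, we get
$$\mathbb E_e\sup_f\sum_ae_a\mathbb Eh_i(z_a)\le\frac{K_i}\lambda+\frac92\lambda m4^{-i}=O\big(\sqrt{m\Xi}\,\ln(2n/\varepsilon)\big).$$
The Rademacher complexity is thus at most $\varepsilon/2+O\big(I\sqrt{\Xi/m}\,\ln(2n/\varepsilon)\big)$, which proves the claim. ∎

## D Proof for Theorem 4.1

Constants in this appendix may depend on $k$ and $t$. Let $q$ be a large power of two, and put $V=\mathbb F_q^t$, $s=q^t$ and $N=s^k$.

Identify $V$ additively with $\mathbb F_2^{\log_2s}$, and let $\chi_j(u)=(-1)^{j\cdot u}$. The matrix $H=(\chi_j(u)/\sqrt s)_{j,u}$ is symmetric and orthogonal. For $J,u\in V^k$, put $\chi_J(u)=\prod_{p=1}^k\chi_{J_p}(u_p)$.

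Let $I\subset V$ be a product of $t$ sets of size $\lfloor q/t\rfloor$. We construct one input for each triple
$$(l,J,i)\in\{1,\dots,n-3\}\times(V\setminus\{0\})^k\times I.$$
There are $\Omega(ns^{k+1})$ triples. We will realize an arbitrary assignment of signs to these inputs. The inputs themselves will not depend on the assignment.

### D.1 Encoding

For each $(l,J)$, interpolate a polynomial $\pi$ with individual degrees less than $\lfloor q/t\rfloor$ such that $c_{l,J}=(-1)^{\operatorname{Tr}\pi}$ takes the assigned signs on $I$. Here $\operatorname{Tr}:\mathbb F_q\to\mathbb F_2$ is the trace.

The total degree of $\pi$ is at most $q-2$, so $\pi$ sums to zero on every line. Hence
$$c_{l,J}(i)=\prod_{u\in\ell}c_{l,J}(i+u)\tag{12}$$
for every punctured line $\ell=\{\lambda e:\lambda\in\mathbb F_q\setminus\{0\}\}$ with $e\ne0$. These punctured lines partition $V\setminus\{0\}$.

Draw $a_{l,J}\in\{\pm1\}^V$ independently and uniformly. Let $b_{l,J}=a_{l,J}\odot c_{l,J}$ be the coordinatewise product, and put
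$$y_{l,J}=(a_{l,J},b_{l,J}),\qquad Y_{l,u}=\sum_J\chi_J(u)\,y_{l,J}.$$
Each of the arrays $a$ and $b$, taken alone, consists of independent uniform signs.

Let $A=C_1\sqrt{\ln s}$ with $C_1$ large. With positive probability, the following all hold:

1. Every entry of every $Ha_{l,J}$ and $Hb_{l,J}$ is at most $A$ in absolute value.
2. $|\langle Y_{l',u},y_{l,J}\rangle|\le A\sqrt{sN}\le AN$ whenever $l'\ne l$.
3. For each $l$, the matrix with columns $y_{l,J}$ has spectral norm $O(\sqrt N)$.

The first two follow from Hoeffding's inequality and a union bound over polynomially many events. For the second, condition on $y_{l,J}$ and treat the two halves separately. The third holds because an $s\times N$ matrix of independent signs has norm $O(\sqrt N)$ with probability at least $1-2e^{-N}$ (Vershynin, 2018, Thm. 4.4.5). Fix such an outcome.

### D.2 Retrieval

Choose unit vectors $w_1,\dots,w_{n-3}\in\mathbb R^s$ with pairwise inner products at most $1/2$. Normalized random sign vectors have this property for large $s$. Put
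$$g_l=(6w_l,-5-k),\qquad\nu=(AN)^{-1/2},\qquad\zeta=\vartheta2^{-k}\nu,$$
where $\vartheta\in(0,1]$ is a constant chosen below.

A state $x$ has dimension $D=O(s)$ and consists of four parts. For the triple $(l,J,i)$, their initial values are:

- addresses $x_p=\chi_{J_p}/\sqrt s$, for $p=1,\dots,k$;
- a key $x_{\rm key}=(w_l,1)$;
- a register $x_{\rm reg}=0\in\mathbb R^{2s}$;
- a query $\zeta(A\chi_i,\mathbf 1)\in\mathbb R^{2s}$.

The initial state has norm $O(A)$.

Define a matrix $K_l$, with rows indexed by $u\in V^k$, by
$$(K_lx)[u]=\sqrt s\sum_{p=1}^kx_p[u_p]+\langle g_l,x_{\rm key}\rangle-\nu\langle Y_{l,u},x_{\rm reg}\rangle.$$
Property 3 and the orthogonality of characters give $\|K_l\|_2^2=O(N)$. Choose $\vartheta$, independently of the assignment, so that $\vartheta\|K_l\|_2^2\le N$ and $\vartheta|g_l|^2\le1$. Apply in order the maps
$$F_l(x)=x-\frac\vartheta NK_l^\top\phi(K_lx),\qquad l=1,\dots,n-3.$$

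We follow the state of the triple $(l,J,i)$.

*Before block $l$.* Every preactivation is at most $k+(-2-k)<0$, so the state does not change.

*At block $l$.* The activation of neuron $u$ is
$$\phi\Big(\sum_p\chi_{J_p}(u_p)+1-k\Big)=\prod_p\frac{1+\chi_{J_p}(u_p)}2.$$
For $J'\in(V\setminus\{0\})^k$, its average against $\chi_{J'}$ is $2^{-k}\mathbb 1[J'=J]$. So the register becomes $\zeta y_{l,J}$. The address coordinates can only decrease, the key moves by $-\vartheta2^{-k}g_l$, and the query is unchanged.

*After block $l$.* By property 2, every preactivation is at most
$$k+(-2-k)+\vartheta|g_l|^2+\nu\zeta AN\le0,$$
so the state does not change again.

### D.3 Realization by ReLU layers

Fix $l$, and put $K=\sqrt{\vartheta/N}\,K_l$ and $R=(I_D-K^\top K)^{1/2}$. We have
$$|F_l(x)|^2=|x|^2-2|\phi(Kx)|^2+|K^\top\phi(Kx)|^2\le|x|^2.$$
Thus all states have norm $O(A)$.

Only polynomially many states reach block $l$. By concentration on the sphere and a union bound, some orthogonal matrix $O_l$ satisfies $\|O_lRx\|_\infty\le\lambda/\sqrt D$ for all of them. Here $\lambda=O(A^2)$ is independent of $l$ and of the assignment.

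Append the constant $\lambda$ to every input, so that $B=O(A^2)$. The linear map
$$U_l(x,\lambda)=\Big(-Kx,\ \frac{\lambda\mathbf 1/\sqrt D+O_lRx}{\sqrt2},\ \frac{\lambda\mathbf 1/\sqrt D-O_lRx}{\sqrt2}\Big)$$
is an isometry. Its last two blocks are nonnegative on our states, and $\phi(-Kx)=-Kx+\phi(Kx)$. Hence
$$U_l^\top\phi\big(U_l(x,\lambda)\big)=(F_l(x),\lambda).$$
Each block is therefore one hidden layer whose incoming and outgoing maps have norm $1$ and rank $D+1$.

### D.4 Decoding

The register and the query now hold $\zeta(a,b,A\chi_i,\mathbf 1)$, where $a\odot b=c_{l,J}$. By homogeneity, we may describe the decoder for $\zeta=1$.

For $\|w\|_\infty\le A$, with coordinatewise absolute values,
$$\chi_i\odot w=\tfrac12\big(|w+A\chi_i|-|w-A\chi_i|\big).$$
Also $H(\chi_i\odot Ha)=a(i+\cdot)$, and likewise for $b$. By property 1, one hidden layer of width $O(s)$ therefore computes $(a(i+\cdot),b(i+\cdot),\mathbf 1)$. Its incoming and outgoing maps have norm $O(1)$.

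For a punctured line $\ell$, let $Z_\ell$ count the negative entries among $a(i+u)$ and $b(i+u)$ for $u\in\ell$. It is a linear function of the coordinates belonging to $\ell$. By (12),
$$c_{l,J}(i)=(-1)^{Z_\ell}=\phi(1)-2\phi(Z_\ell)+4\sum_{j=1}^{2q}(-1)^{j+1}\phi(Z_\ell-j).$$

A second hidden layer computes these ReLUs, reading the constants from a coordinate of $\mathbf 1$ on $\ell$. Its incoming map is block diagonal, with blocks of size $O(q)\times O(q)$ and entries $O(q)$. So it has norm $O(q^2)$.

The output averages the formula over all $(s-1)/(q-1)$ lines. This uses $O(s)$ coefficients of size $O(q/s)$, so the output map has norm $O(q/\sqrt s)$. Take this output and its negative as the two logits.

### D.5 Completing the proof

Merging consecutive linear maps gives $n$ matrices, each of rank $O(s)$. Thus $s_l=O(s)$ and $L=O(q^3/\sqrt s)$. The network realizes the assigned signs with margin $2\zeta$. With $\gamma=\zeta$ and $q$ large,
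$$\frac{B^2L^2}{\gamma^2}=O\big(A^5q^6s^{k-1}\big)\le s^{k-1+7/t}.$$

The bound on $L$ is uniform over assignments. We can therefore choose $\sigma$ so that $\mathbb P(L|v|<\gamma/8)\ge3/4$ for all these networks. Then (H) holds. At each input, the assigned class has margin greater than $\gamma$ with probability at least $3/4$ over the noise.

Discard one input if necessary, so that their number $M=\Omega(ns^{k+1})$ is even. Give half of them each label, and let $\mathcal D$ be uniform on the resulting examples.

Given a training set of size at most $M/4$, assign the correct sign to the sampled inputs and the wrong sign to all others. The resulting network has $\mathcal C_{\mathcal S,\gamma}=0$, and its smoothed classifier errs on at least half of each class. ∎
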